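# On the optimal complexity of finding $q$-critical points in unconstrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-variant of the modified conjugate-descent method stops when the $q$-gradient is small, and its convergence theorem gives no rate. We determine the best rate available to any method, in fixed dimension $n$. Let the objective be smooth and strongly convex with condition number $\kappa$, and put $\rho=(\kappa-1)/(\kappa+1)$ and $m=\lfloor n\rho^2\rfloor$. Suppose that $n\rho^2>2$ is not an integer, that the coordinates of the minimizer have modulus between $1$ and a large enough constant, and that $q$ is close enough to $1$. Then randomized methods need $\Theta(\epsilon^{-(m-1)/2})$ evaluations to bring the norm of the $q$-gradient below $\epsilon$. Under the usual schedule $q_k\to1$, the best value of this norm that $O(k)$ evaluations can guarantee at a prescribed iteration $k$ is $\Theta(k^{-2m/(m-1)})$. If the minimizer may also have small or zero coordinates, the exponent of $1/\epsilon$ is $n\rho^2/(1+\rho^2)$ up to an additive error of at most $2$.

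*2020 Mathematics Subject Classification.* Primary 90C60; Secondary 65K05, 90C30.

*Keywords.* Conjugate gradient; Quantum calculus; Lower bound; Oracle complexity.

## 1. Introduction and preliminaries

Conjugate gradient methods (CGMs) are standard tools for the unconstrained problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\qquad n\ge2.$$

Their $q$-variants replace the gradient by the vector of Jackson derivatives [11, 15]. Let $0<q<1$, $t=1-q$ and $Q_ix=x-tx_ie_i$. The $q$-gradient $g^q$ of $f$ has the components

$$g_i^q(x)=\frac{f(x)-f(Q_ix)}{tx_i}=\int_0^1\partial_if(x-stx_ie_i)\,ds,\tag{1}$$

where the integral also covers $x_i=0$. A zero of $g^q$ is called a $q$-critical point. The parameter is commonly updated by the schedule

$$q_{k+1}=1-\frac{q_k}{(k+1)^2},\qquad q_1\in(0,1),\tag{2}$$

see Ref. [2]. Mishra et al. developed $q$-variants of the Polak–Ribière–Polyak method [13] and of the Dai–Yuan method [14]. Fu, Cao, Cao and Du [7] modified Fletcher's conjugate-descent method [6] and obtained the $q$-MCD method

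$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k^q+\frac{\|g_k^q\|^2}{\max\{-(g_{k-1}^q)^Td_{k-1},\ \mu_k|(g_k^q)^Td_{k-1}|\}}\,d_{k-1},$$

where $g_k^q=g^{q_k}(x_k)$, $d_1=-g_1^q$ and $\mu_k=k^\ell+1$ with $\ell>1$. The method stops when $\|g_k^q\|\le\epsilon$. Theorem 3.5 of [7] gives $\liminf_k\|g_k^q\|=0$ for a bounded level set, a Lipschitz $q$-gradient and steps that satisfy the $q$-Wolfe conditions. We ask how far this conclusion can be improved, by any choice of directions and steps. As in the experiments of [7], all coordinates share the same $q$.

For the ordinary gradient, such questions have a large literature. Das Gupta et al. [5] bounded the worst-case rates of classical CGMs. Vavasis [16] and Hollender and Zampetakis [9] studied stationary points of nonconvex functions in low dimension. Wu et al. [18] treated smooth strongly convex minimization from function values, whose cost in fixed dimension is at most logarithmic in $1/\epsilon$. These results do not apply to $g^q$, which is usually not a gradient field.

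For general vector fields, the relevant results concern Brouwer fixed points. Hirsch, Papadimitriou and Vavasis [8] proved lower bounds, Chen and Deng [3] found the exact deterministic order, and Chen and Teng [4] extended it to randomized methods. Bernasconi et al. [1] recently used a smooth Brouwer problem to prove lower bounds for min-max optimization. We use the theorem of [4], the idea of hiding a grid problem at mesh $\sqrt\epsilon$ in a smooth function [9, 16], and bisection guided by the topological degree [3, 12]. The main new task is to find the exact dimension of the fixed-point problem that the $q$-gradient of a convex function can contain. We know of no published lower bound for computing $q$-critical points.

We now fix the setting. Let $f$ be $\nu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\nu>1$. After multiplying $f$ by a constant,

$$\nu=1-\rho,\qquad L=1+\rho,\qquad \rho=\frac{\kappa-1}{\kappa+1}.$$

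The class $\mathcal F$ of these functions consists of all $f\in C^1$ for which $\nabla f-\mathrm{Id}$ is $\rho$-Lipschitz. With $x^*$ denoting the minimizer and $A>1$, put

$$\mathcal F_A=\{f\in\mathcal F:\ |x_i^*|\le A\ \ \forall i\},\qquad \mathcal F_A^\circ=\{f\in\mathcal F:\ 1\le|x_i^*|\le A\ \ \forall i\}.$$

These functions have bounded level sets and Lipschitz $q$-gradients, as required in [7].

A *method* may be randomized, and it evaluates $f$ at adaptively chosen points. Only evaluations are counted. Let $T(\mathcal C,q,\epsilon)$ be the least budget with which some method returns, for every $f\in\mathcal C$ and with probability at least $1/2$, a point satisfying $\|g^q(x)\|\le\epsilon$. Our upper bounds use function values only. Our lower bounds hold even if each evaluation also returns $\nabla f$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,\rho,A$. Put

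$$m=\lfloor n\rho^2\rfloor,\qquad \gamma=\frac{n\rho^2}{1+\rho^2}.$$

For $A$ large enough and then $q$ close enough to $1$, we prove the following.

- If $n\rho^2>2$ is not an integer, then $T(\mathcal F_A^\circ,q,\epsilon)=\Theta(\epsilon^{-(m-1)/2})$ as $\epsilon\to0$. If $n\rho^2<2$, then $O(\log^2(1/\epsilon))$ evaluations suffice. Thus the exponent rises by $1/2$ whenever $\kappa$ passes one of the numbers $(\sqrt n+\sqrt j)/(\sqrt n-\sqrt j)$, $2\le j<n$.
- In the first case, the optimal guarantee for $\|g_k^q\|$ at a prescribed iteration $k$ of (2), using $O(k)$ evaluations, is $\Theta(k^{-2m/(m-1)})$.
- On $\mathcal F_A$ the increments $tx_i$ in (1) can vanish near the minimizer. Up to logarithmic factors, the exponent then lies between $\lceil\gamma\rceil-2$ and $\gamma$. If $2\le m<\gamma$, it equals $m-1$, twice its value on $\mathcal F_A^\circ$.

Sec. 2 gives the upper bounds. Sec. 3 constructs hard functions for fixed increments and carries them over to the $q$-gradient. Sec. 4 treats the schedule (2) and the stopping test, and Sec. 5 concludes.

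## 2. Method frame and complexity analysis

Fix $t_0\in(0,1/2]$, depending only on $n$ and $\rho$, such that

$$Lt_0\le\nu,\qquad j(\rho+t_0)^2<\lfloor j\rho^2\rfloor+1\quad(1\le j\le n).\tag{3}$$

We assume $t\le t_0$ in Secs. 2 and 3. The following algorithm will be applied to an interpolant $\tilde g$ of $g^q$.

**Algorithm 1** (Random bisection)

**Input:** a cube $B_0$, a $\Lambda$-Lipschitz map $\tilde g:B_0\to\mathbb R^n$, a resolution $\delta>0$.

1. Set $B=B_0$.
2. If $\operatorname{diam}B\le\delta$, determine $\tilde g$ on $B$ and return a zero.
3. Cut $B$ orthogonally to a longest edge, at a uniformly random point of its middle third. Put the cross-section in a list.
4. While the list is not empty, remove a piece $S$, with centre $x_S$ and diameter $d$.
   - If $d\le\delta$, determine $\tilde g$ on $S$, and return a zero if $S$ contains one.
   - If $d>\delta$ and $\|\tilde g(x_S)\|\le\Lambda d$, halve all edges of $S$ and add the $2^{n-1}$ pieces to the list.
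5. Replace $B$ by one of its two parts on which $\tilde g$ has nonzero degree, and go to Step 2.

**Output:** a zero of $\tilde g$.

**Lemma 2.1.** *Let $B_0$ have centre $\bar x$ and diameter $\ell_0\ge2\delta$, and let $H\ge1$. Suppose that*

*(a) $\tilde g(x)^T(x-\bar x)>0$ on $\partial B_0$;*

*(b) on any box of diameter at most $\delta$, the map $\tilde g$ is determined by $C$ evaluations;*

*(c) for every box $B\subset B_0$ of diameter $\ell$ and every $d\in[\delta,\ell]$, the set $\{x\in B:\|\tilde g(x)\|\le\Lambda d\}$ is covered by $H(\ell/d)^m$ sets of diameter at most $d$.*

*Then Algorithm 1 returns a zero. Its expected cost is at most $CH(\ell_0/\delta)^{m-1}$ if $m\ge2$, and at most $CH\log^2(\ell_0/\delta)$ if $m\le1$.*

*Proof.* By (a), the degree on $B_0$ is $1$. Suppose that Step 4 ends without finding a zero. The boundary of either part of $B$ is then covered by sets of three kinds:

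- subsets of $\partial B_0$, on which (a) holds;
- pieces with $\|\tilde g(x_S)\|>\Lambda d$, on which $\tilde g(x)^T\tilde g(x_S)>0$;
- pieces on which $\tilde g$ is known and nonzero.

The continuous maps on this boundary that satisfy the recorded conditions form a convex set, and none of them vanishes. They are therefore homotopic, so the recorded data determine the degree. By additivity, one part has nonzero degree. This justifies Steps 5 and 2.

The edge ratios of $B$ never exceed $3$, and any $n$ consecutive cuts shorten the longest edge by at least one third. Condition on $B$, of diameter $\ell$, and consider one generation of pieces, of diameter $d>\delta$. The number $d$ does not depend on the position of the cut. Each covering set in (c) meets the cut with probability at most $Cd/\ell$, and contains at most $C$ centres of this generation. Hence the expected number of subdivided pieces is at most $CH(\ell/d)^{m-1}$.

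Summing over the generations bounds the cost of one cut by $CH(\ell/\delta)^{m-1}$ if $m\ge2$, and by $CH\log(\ell_0/\delta)$ otherwise. Summing over the cuts gives the result. □

To verify (a) and (c), we need the next two lemmas.

**Lemma 2.2.** *Let $f\in\mathcal F$.*

*(i) Each $g_i^q$ is $L$-Lipschitz.*

*(ii) For all $x$ and $\bar x$,*

$$g^q(x)^T(x-\bar x)\ge\|x-\bar x\|\Big(\frac\nu2\|x-\bar x\|-\|\nabla f(\bar x)\|-t\|\bar x\|\Big).$$

*(iii) If $x_i\ne0$, then $\|\nabla g_i^q(x)-e_i\|\le\rho+t$. On each half-space $\{\pm x_i\ge\ell\}$ with $\ell>0$, the map $\nabla g_i^q$ is $4L/(t\ell)$-Lipschitz.*

*Proof.* The integral in (1) gives (i). It also gives

$$\|g^q(x)-\nabla f(x)\|\le\frac{Lt}2\|x\|\le\frac\nu2\|x-\bar x\|+t\|\bar x\|,$$

and (ii) follows by strong convexity. Differentiating $tx_ig_i^q(x)=f(x)-f(Q_ix)$ yields

$$tx_i\nabla g_i^q(x)=\nabla f(x)-Q_i\nabla f(Q_ix)-tg_i^q(x)e_i.\tag{4}$$

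Consequently,

$$\nabla g_i^q(x)=\frac{\nabla f(x)-\nabla f(Q_ix)}{tx_i}+\frac{\partial_if(Q_ix)-g_i^q(x)}{x_i}\,e_i.$$

The first term is within $\rho$ of $e_i$. By (1), the second has norm at most $Lt/2\le t$. Finally, the right side of (4) is $3L$-Lipschitz and $\|\nabla g_i^q\|\le L$, which gives the Lipschitz bound in (iii). □

**Lemma 2.3.** *Let $f\in\mathcal F$, $K\ge1$, $0<d'\le d$, and let $I$ be a set of $j$ indices. Let $S$ be a set of diameter at most $d$ on which $\|g^q\|\le Kd'$. Suppose that, on $S$, each $x_i$ with $i\in I$ has constant sign and $t|x_i|\ge d/K$, while $|x_i|\le Kd'$ for $i\notin I$. Then $S$ is covered by $C(d/d')^{\lfloor j\rho^2\rfloor}$ sets of diameter at most $d'$, where $C$ also depends on $K$.*

*Proof.* The case $j=0$ is immediate. Otherwise put $m'=\lfloor j\rho^2\rfloor$ and $\vartheta=(\rho+t_0)\sqrt{j/(m'+1)}$. By (3), $\vartheta<1$. Using Lemma 2.2(iii), split $S$ into $C$ parts such that the Jacobian of $g_I^q$ varies by at most $(1-\vartheta)/2$ on the convex hull of each part.

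Let $M$ be the $I\times I$ block of this Jacobian at one point of a part. Its distance from the identity in the Frobenius norm is at most $\sqrt j(\rho+t)$. So $M-\mathrm{Id}$ has at most $m'$ singular values above $\vartheta$. Hence there is a subspace $X\subset\mathbb R^I$ of codimension at most $m'$ on which $\|Mv\|\ge(1-\vartheta)\|v\|$.

For $x,x'$ in this part, write $(x-x')_I=v+v'$ with $v\in X$ and $v'\in X^\perp$. Integrating the Jacobian along the segment gives

$$2Kd'\ge\frac{1-\vartheta}2\|v\|-C(\|v'\|+d').$$

Thus $\|x-x'\|\le C(\|v'\|+d')$. Cover the projection of the part on $X^\perp$ by $C(d/d')^{m'}$ sets of diameter $d'$. Their preimages in the part have diameter at most $Cd'$, and each can be split into $C$ sets of diameter at most $d'$. □

**Theorem 2.4.** *Let $t$ be small enough in terms of $n,\rho,A$, and let $0<\epsilon\le t/2$. Then*

$$T(\mathcal F_A^\circ,q,\epsilon)\le\begin{cases}C\log(1/t)+C(t/\epsilon)^{(m-1)/2},&m\ge2,\\ C\log^2(1/\epsilon),&m\le1.\end{cases}$$

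*Proof.* The map $x\mapsto x-\nabla f(x)$ is a $\rho$-contraction with fixed point $x^*$. Difference quotients with increment $t$ evaluate it with error at most $\sqrt n\,t$. So $C\log(1/t)$ evaluations give a point $\bar x$ with $\|\bar x-x^*\|\le Ct$.

Let $B_0$ be the cube with centre $\bar x$ and side $C_1t$. For a large constant $C_1$, Lemma 2.2(ii) gives $g^q(x)^T(x-\bar x)\ge t\|x-\bar x\|$ on $\partial B_0$. For small $t$, all $|x_i|\ge1/2$ on $B_0$.

Let $\tilde g$ be the piecewise multilinear interpolant of $g^q$ on a uniform grid in $B_0$ of mesh $\delta$. By Lemma 2.2, $\tilde g$ is $C$-Lipschitz and

$$\|\tilde g-g^q\|\le C\min\{\delta,\delta^2/t\}.$$

Choose $\delta$ of order $\sqrt{t\epsilon}$ so that this error is at most $\epsilon$. Then (a) and (b) of Lemma 2.1 hold. Lemma 2.3, with $I=\{1,\dots,n\}$, gives (c) with $H=C$. Every zero of $\tilde g$ satisfies $\|g^q\|\le\epsilon$. By Markov's inequality, Algorithm 1 finds one with probability at least $1/2$ within twice the bound of Lemma 2.1. □

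Near a coordinate hyperplane, $g^q$ is only uniformly Lipschitz, and a finer interpolant is needed. We use the following consequence of Wongkew's bound on tubular neighbourhoods [17]. A real algebraic set in $\mathbb R^n$ of dimension at most $n-j$, defined by polynomials of degree at most $n+1$, meets at most $CN^{n-j}$ of the $N^n$ congruent subcubes of any cube.

**Theorem 2.5.** *Fix $q$ with $t\le t_0$. For all small $\epsilon$,*

$$T(\mathcal F_A,q,\epsilon)\le C\,\epsilon^{-\min\{\gamma,\ \max(m-1,0)\}}\log^{n+2}(1/\epsilon),$$

*where $C$ also depends on $q$.*

*Proof.* By Lemma 2.2(ii), there is a power of two $R\ge1$ such that $g^q(x)^Tx\ge\|x\|$ on the boundary of $B_0=[-R,R]^n$. Let $\delta$ be a power of two comparable to a small multiple of $\epsilon$. At interpolation nodes with $x_i=0$, we replace $g_i^q$ by a difference quotient with error at most $\delta$.

The hyperplanes $x_i=0$ and $x_i=\pm2^k\delta$, $k\ge0$, cut $B_0$ into at most $C\log^n(1/\delta)$ *blocks*. On a block with side lengths $\ell_1,\dots,\ell_n$ we have $|x_i|\le2\ell_i$, and $|x_i|\ge\ell_i$ whenever $\ell_i>\delta$. Put $J(d)=\#\{i:\ell_i>d\}$. Lemma 2.3 gives the following statement.

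$(*)$ Let $\delta\le d'<d$, and suppose that no $\ell_i$ lies in $(d',d)$. Then a subset of the block of diameter $O(d)$, on which $\|g^q\|=O(d')$, is covered by $C(d/d')^{\lfloor\rho^2J(d')\rfloor}$ sets of diameter at most $d'$.

*The exponent $\max(m-1,0)$.* Let $\tilde g$ be the multilinear interpolant of mesh $\delta$, so that $\|\tilde g-g^q\|\le C\delta\le\epsilon$. Applying $(*)$ at most $n+1$ times in each block verifies (c) of Lemma 2.1 with $H=C\log^n(1/\delta)$. That lemma and Markov's inequality give the bound.

*The exponent $\gamma$.* Let $\omega_\xi$ be the piecewise linear hat functions on the nodes $\xi\in\{0\}\cup\{\pm2^k\delta:k\ge0\}$. Let $\Pi_\xi$ be multilinear interpolation on the dyadic grid whose mesh is the least power of two not below $\sqrt{\delta\max(|\xi|,\delta)}$. Define the continuous map $\hat g$ by

$$\hat g_i(x)=\sum_\xi\omega_\xi(x_i)\,(\Pi_\xi g_i^q)(x).$$

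On a block with $\ell_i>\delta$, the two meshes in use are of order $\sqrt{\delta\ell_i}$ and at most $\ell_i$. Their cells lie in $\{|x_i|\ge\ell_i\}$, so Lemma 2.2(iii) gives $|\hat g_i-g_i^q|\le C\delta$. If $\ell_i=\delta$, Lemma 2.2(i) gives the same bound. Moreover, if $\ell_i>d^2/\delta$, then $\hat g_i$ is a polynomial of degree at most $n+1$ on the intersection of the block with any dyadic cube of side $d$. This polynomial is determined by $C$ evaluations.

Choose $v$ uniformly in the ball $\|v\|\le\delta$. The boundary inequality shows that $\hat g=v$ has a solution in $B_0$. For each block, subdivide $B_0$ dyadically down to side $\delta$. Keep a cube of side $d$, and examine its children, only if it meets the block and passes two tests:

1. $\|g^q\|\le Kd$ at its centre;
2. the equations $\hat g_i=v_i$ with $\ell_i>d^2/\delta$ have a common solution in its intersection with the block.

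For a large constant $K$, all cubes containing a solution of $\hat g=v$ in the block are kept. So some cube of side $\delta$ is kept, and its centre satisfies $\|g^q\|\le K\delta\le\epsilon$.

It remains to count the kept cubes for one block. Consider a range of scales $[d',d]$ on which $J(\cdot)$ and $J((\cdot)^2/\delta)$ are constant. By the first test and $(*)$, a kept cube of side $d$ has at most $C(d/d')^{\rho^2J(d)}$ kept descendants of side $d'$. By Sard's theorem, almost surely each of the finitely many polynomial systems in the second test defines a set of dimension at most $n-J(d^2/\delta)$. The number of these descendants is therefore also at most $C(d/d')^{n-J(d^2/\delta)}$.

There are at most $2n+1$ such ranges, and passing from one to the next multiplies the count by at most $2^n$. Hence each level has at most $C\delta^{-\mathcal E}$ kept cubes, where

$$\mathcal E=\int_0^1\min\{\rho^2J(\delta^u),\ n-J(\delta^{2u-1})\}\,du.$$

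Put $\bar J=\int_0^1J(\delta^u)\,du$. The first entry of the minimum gives $\mathcal E\le\rho^2\bar J$. Next use the first entry on $[0,1/2]$ and the second on $[1/2,1]$. Since $J(\delta^u)$ is nondecreasing in $u$, this gives $2\mathcal E\le n-(1-\rho^2)\bar J$. Multiplying the two inequalities by $1-\rho^2$ and $\rho^2$ and adding, we obtain $\mathcal E\le\gamma$. Summation over levels and blocks completes the proof. □

## 3. A family of hard functions and its $q$-variant

For $h\in(0,\infty)^n$, define

$$(\Delta_hF)_i(y)=\frac{F(y)-F(y-h_ie_i)}{h_i}.$$

Let $r$ be an integer with $2\le r<n\rho^2$. We first construct $F$ and $h$ such that $\Delta_hF$ has exactly one zero, at which its Jacobian has corank $r$. A fixed-point problem in $r$ variables is then placed at that zero. Uniqueness is needed because a method could otherwise return another zero.

Put $\theta=\sqrt{r/n}<\rho$ and $a=1+\theta$. By Horn's theorem [10], every vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. Hence there is an orthogonal projection $P$ of rank $r$ whose diagonal entries all equal $\theta^2$. Put $W=\mathrm{Id}-P$.

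Throughout, $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. We write $\chi_b=\chi(\cdot/b)$.

**Lemma 3.1.** *Fix $j$, and put $p=Pe_j/\theta$ and $u=(e_j+p)/a$. Let $\lambda>0$, $0\le\alpha\le1$ and $0\le\alpha'<1$. If $y$ and $s=u^Ty$ satisfy*

$$(Wy)_i+\lambda y_i=0\quad(i<j),\qquad y_j=\theta\alpha s,\qquad y_i=\alpha'sp_i\quad(i>j),$$

*then $y=0$.*

*Proof.* We have $\|p\|=1$, $p_j=\theta$ and $Wp=0$. Let $I=\{1,\dots,j-1\}$, so that $W_{Ij}=-\theta p_I$. Put

$$\beta=\alpha's,\qquad\omega=p_I^T(W_{II}+\lambda\,\mathrm{Id})^{-1}p_I\ge0,\qquad S=1-\theta^2-\theta^2\omega.$$

Add $\lambda$ to the first $j-1$ diagonal entries of the leading $j\times j$ block of $W$. The result is positive definite, because $W\succeq0$ and $W_{jj}>0$. The number $S$ is a Schur complement in this matrix, so $S>0$.

The vector $y-\beta p$ vanishes beyond its $j$-th entry, and $W(y-\beta p)=Wy$. The first $j-1$ equations thus read

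$$(W_{II}+\lambda\,\mathrm{Id})(y_I-\beta p_I)=\big(\theta y_j-(\theta^2+\lambda)\beta\big)p_I.\tag{5}$$

Substituting into $as=y_j+p^Ty$ gives

$$as=(a+\theta\omega)y_j+(S-\lambda\omega)\beta.$$

Also $\theta(a+\theta\omega)=a-S>0$. If $s\ne0$, it follows that

$$a=\alpha(a-S)+\alpha'(S-\lambda\omega)\le a-S+\alpha'S<a,$$

which is impossible. So $s=0$. Then $y_i=0$ for $i\ge j$, and (5) gives $y_I=0$. □

Call $F$ *admissible* if $\sup_y\|\nabla^2F(y)-\mathrm{Id}\|<\rho$ and $F-\frac a2\|\cdot\|^2$ is the sum of a linear function and a function in $C_c^\infty$.

**Lemma 3.2.** *There are $h\in(0,\infty)^n$ and an admissible $F$ such that $\Delta_hF$ vanishes only at the origin and equals $Wy+\|y\|^2y$ near the origin.*

*Proof.* We choose the increments one at a time, each much smaller than the previous ones. Given $F_j$ and $h_1,\dots,h_j$, let $G^j$ be the field with components

$$G_i^j(y)=\frac{F_j(y)-F_j(y-h_ie_i)}{h_i}\quad(i\le j),\qquad G_i^j=\partial_iF_j\quad(i>j).$$

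We construct admissible functions $F_j$ with the following property.

$(P_j)$ The field $G^j$ vanishes only at $0$. Near $0$ we have $\nabla^2F_j=a\,\mathrm{Id}$, $G_i^j=(Wy)_i+\|y\|^2y_i$ for $i\le j$, and $G_i^j=ay_i$ for $i>j$.

The function $F_0=\frac a2\|y\|^2$ satisfies $(P_0)$, and $(P_n)$ proves the lemma. Assume $(P_{j-1})$. Take $p,u$ from Lemma 3.1, and note that $u_j=1$ and $\|u\|^2=2/a$.

*Step 1: definition of $F_j$.* Choose $K>1$ with $\theta(2K-1)<\rho$. Choose a smooth function $\psi$ that vanishes on $[0,\infty)$, such that $\psi''$ has compact support in $(-1,0)$, $0\le\psi''\le K$ and $\int\psi''=1$. Then $|\psi'|\le1$ and $|\psi(s)|\le|s|$. The function $\Psi(s)=\psi(s)-\psi(s-1)$ satisfies $0\le\Psi'\le1$, and $\Psi'=1$ near $0$.

Put $\sigma=(1-\theta)/6$. We first choose $R$ large and then $\eta=h_j$ small. Define

$$\zeta(y)=\chi_{\sigma\eta}(y)\|y\|^2y_j,\qquad v(y)=-a\theta\eta^2\chi_{R\eta}(y)\,\psi(u^Ty/\eta)-\eta\,\zeta(y+\eta e_j),$$

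$$F_j(y)=F_{j-1}(y)+a\eta\Big(\frac12+\theta\Psi(0)\Big)y_j+v(y)+\sum_{i<j}v(y+h_ie_i).$$

*Step 2: admissibility.* The function $v$ vanishes near $0$ and outside the ball of radius $2R\eta$. With constants independent of $R$ and $\eta$,

$$\|\nabla v\|\le C\eta,\qquad\nabla^2v=-a\theta\,\chi_{R\eta}\,\psi''(u^Ty/\eta)\,uu^T+O(1/R)+O(\eta^2).$$

Hence $\|a\,\mathrm{Id}+\nabla^2v-\mathrm{Id}\|\le\theta(2K-1)+O(1/R+\eta^2)$.

Differentiating the formula for $G_i^{j-1}$ twice at $0$ gives $\nabla^2F_{j-1}(-h_ie_i)=a\,\mathrm{Id}$ for $i<j$. As $\eta\to0$, the supports of the $j$ copies of $v$ are therefore disjoint and shrink to points where $\nabla^2F_{j-1}=a\,\mathrm{Id}$. So $F_j$ is admissible.

*Step 3: location of the zeros.* Fix a ball $B$ about $0$, of radius less than $h_i/4$ for all $i<j$, such that the local formulas of $(P_{j-1})$ hold on $2B$. Since $G^{j-1}(y)=ay+O(1)$ has no other zero than $0$, its norm is bounded away from zero outside $B$. Also $G^j\to G^{j-1}$ uniformly as $\eta\to0$. So all zeros of $G^j$ lie in $B$ when $\eta$ is small.

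On $B$, the copies of $v$ cancel in the first $j-1$ differences. Thus

$$G_i^j(y)=\begin{cases}(Wy)_i+\|y\|^2y_i,&i<j,\\ ay_j+a\theta\eta\Psi(0)+\big(v(y)-v(y-\eta e_j)\big)/\eta,&i=j,\\ ay_i+\partial_iv(y),&i>j.\end{cases}\tag{6}$$

Let $y\ne0$ be a zero. By (6), $|y_i|\le C\eta$ for $i\ge j$. Let $I=\{1,\dots,j-1\}$. Since $W\succeq0$, there is a matrix $M$ with $W_{II^c}=W_{II}M$. Hence

$$\|y_I\|=\big\|(W_{II}+\|y\|^2\mathrm{Id})^{-1}W_{II}My_{I^c}\big\|\le\|M\|\,\|y_{I^c}\|.$$

So $\|y\|\le C_1\eta$, where $C_1$ is independent of $R$ and $\eta$. We require $R>C_1+2$.

*Step 4: exclusion of these zeros.* For $\|y\|\le C_1\eta$, the cutoff $\chi_{R\eta}$ equals $1$ near $y$ and near $y-\eta e_j$. With $s=u^Ty$, we get

$$G_j^j(y)=ay_j-a\theta\eta\big(\Psi(s/\eta)-\Psi(0)\big)+\zeta(y)-\zeta(y+\eta e_j).\tag{7}$$

Near $0$, this equals $ay_j-a\theta s+\|y\|^2y_j=(Wy)_j+\|y\|^2y_j$. Together with (6), this proves the local formulas in $(P_j)$.

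Let $y\ne0$ again be a zero. If $\|y+\eta e_j\|\le2\sigma\eta$, then (7) gives the contradiction

$$G_j^j(y)\le a(y_j+\theta|s|)+O(\eta^3)\le a\eta(\theta-1+5\sigma)+O(\eta^3)<0.$$

So $\zeta(\cdot+\eta e_j)$ vanishes near $y$. Since $\zeta(y)$ is a nonnegative multiple of $y_j$ and $0\le\Psi'\le1$, equation (7) gives $y_j=\theta\alpha s$ with $0\le\alpha\le1$. For $i>j$, equation (6) gives

$$y_i=\frac\theta a\,\eta\,\psi'(s/\eta)\,p_i=\alpha'sp_i,\qquad0\le\alpha'\le\frac{\theta K}a<1.$$

Lemma 3.1, with $\lambda=\|y\|^2$, now yields $y=0$. This contradiction proves $(P_j)$. □

A map $Z:\{0,\dots,N-1\}^r\to\{0,\pm e_1,\dots,\pm e_r\}$ is a *Brouwer function* if $\xi+Z(\xi)$ always lies in the grid, and grid points at $\ell_\infty$-distance $1$ never have opposite nonzero values. Every such map has a zero.

**Lemma 3.3** ([4, Theorem 2.2]). *For each $r\ge2$ there is $c_r>0$ such that, for all large $N$, every randomized algorithm that finds a zero of each Brouwer function makes at least $c_rN^{r-1}$ queries in expectation on some Brouwer function.*

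**Lemma 3.4.** *Let $F,h$ be as in Lemma 3.2. There are $\rho_1<\rho$, $c>0$ and, for each $N$, a linear map $w:\mathbb R^n\to\mathbb R^r$ with the following property. Every Brouwer function $Z$ determines an admissible $F_Z$ such that:*

*(i) $\|\nabla^2F_Z-\mathrm{Id}\|\le\rho_1$, and the support and $C^2$ norm of $F_Z-F$ are bounded independently of $Z$ and $N$;*

*(ii) the value and gradient of $F_Z$ at any point are determined by at most $2^r$ queries to $Z$;*

*(iii) if $\|\Delta_hF_Z(y)\|\le cN^{-2}$, then $y$ locates a zero, in the sense that $Z$ vanishes at one of the at most $2^r$ grid points $\xi$ with $\|\xi-w(y)\|_\infty<1$.*

*Proof.* Extend $Z$ to $\mathbb Z^r$ by $Z(\xi)=-\operatorname{sign}(\xi_i)e_i$, where $i$ is the first index with $\xi_i\notin[0,N-1]$. The condition on $\xi+Z(\xi)$ ensures that neighbours still never have opposite nonzero values. Take a smooth $\pi\ge0$, supported in $(-1,1)^r$, whose integer translates sum to $1$. Put

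$$V(w)=-\sum_{\xi\in\mathbb Z^r}\pi(w-\xi)Z(\xi).$$

The $C^2$ norm of $V$ is bounded in terms of $r$. There is no cancellation in the sum, so $\|V(w)\|_1=1$ unless a contributing point is a zero of $Z$. If $\|w\|_\infty\ge N$, all contributing points lie outside the grid, and $w_iV_i(w)\ge0$ for every $i$.

Fix a ball $B$ about $0$, of radius less than $\min_ih_i/4$, on which $\Delta_hF=Wy+\|y\|^2y$. Write $P=EE^T$, where $E$ has $r$ orthonormal columns. For small $b>0$, put

$$w(y)=\frac{2\sqrt r\,N}b\,E^Ty,\qquad G(y)=Wy+(1-\chi_b(y))\|y\|^2y.$$

We claim that, if $y$ does not locate a zero, then for all $\alpha\ge0$,

$$\|G(y)+\alpha EV(w(y))\|\ge c_b\min\{1,\ \alpha+1-\chi_b(y)\}.\tag{8}$$

If $\|y\|\le b$, multiplying the vector by $E^T$ gives $\alpha V$, and (8) follows. If $\|Wy\|\ge b/2$, multiplying by $W$ gives a vector of norm at least $b/2$. In the remaining case, $\|y\|>b$ and $\|E^Ty\|\ge b/2$, so $\|w(y)\|_\infty\ge N$. The entries of $E^Ty$ and $V$ then have no opposite signs, and

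$$\big\|(1-\chi_b)\|y\|^2E^Ty+\alpha V\big\|_1\ge(1-\chi_b)b^3/2+\alpha.$$

This proves (8).

For a field $U$ supported in $\{\|y\|\le2b\}\subset B$, define

$$\mathcal S[U](y)=-\sum_ih_iU_i(y+h_ie_i).$$

The summands have disjoint supports that avoid $B$, and $\Delta_h\mathcal S[U]=U$ on $B$. Set

$$F_Z=F+\mathcal S\big[\chi_b(y)\big(b^3N^{-2}EV(w(y))-\|y\|^2y\big)\big].$$

The added term has $C^2$ norm $O(b)$, uniformly in $Z$ and $N$. For small $b$, this gives (i) and keeps $\|\Delta_hF_Z\|$ uniformly bounded away from zero outside $B$. On $B$, the field $\Delta_hF_Z$ is the one in (8), with $\alpha=b^3N^{-2}\chi_b(y)$. This gives (iii). Property (ii) follows from the definition of $V$. □

A logarithmic change of variables turns multiplication by $q$ into a translation. We now allow $h\in[0,\infty)^n\setminus\{0\}$. Let $x^0=\lambda_0h$ be scaled so that its least positive coordinate is $2$, and put $\tau=\lambda_0\ln(1/q)$, which is of order $t$. For a function $\Phi$, let $(\Gamma\Phi)_i$ be $(\Delta_{\tau h}\Phi)_i$ if $h_i>0$, and the $i$-th $q$-derivative of $\Phi$ if $h_i=0$.

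**Lemma 3.5.** *Fix $h$, $\rho_1<\rho$ and $K>0$. There are $t_1>0$ and a smooth map $Y:\mathbb R^n\to\mathbb R^n$, independent of $q$, with the following property. Suppose that $t\le t_1$, that $\nabla\Phi-\mathrm{Id}$ is $\rho_1$-Lipschitz, and that $\|\nabla\Phi(0)\|\le Kt$. Then $f=\Phi\circ Y$ belongs to $\mathcal F$, its minimizer satisfies $\|x^*-x^0\|\le1$, and*

$$\|g^q(x)\|\le t\quad\Longrightarrow\quad\|\Gamma\Phi(Y(x))\|\le2\|g^q(x)\|.$$

*Proof.* Let $X_i(x)=x_i^0\ln(x_i/x_i^0)$ if $h_i>0$, and $X_i(x)=x_i$ otherwise. For small $\sigma>0$, put

$$Y(x)=x-x^0+\chi_\sigma(x-x^0)\big(X(x)-x+x^0\big).$$

The last bracket vanishes at $x^0$ together with its first derivative. Hence $DY=\mathrm{Id}+O(\sigma)$ and $D^2Y=O(1)$. If $Kt\le\sigma$, then $\nabla\Phi(Y)=O(\sigma)$ on the support of $D^2Y$. By the chain rule, $\nabla f-\mathrm{Id}$ is $(\rho_1+O(\sigma))$-Lipschitz. Fix $\sigma$ so that this constant is at most $\rho$.

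Since $\nabla f(x^0)=\nabla\Phi(0)$, we have $\|x^*-x^0\|\le Kt/\nu\le1$ for small $t$. If $\|g^q(x)\|\le t$, Lemma 2.2(ii) gives $\|x-x^0\|=O(t)$. For small $t$, we then have $Y=X$ near $x$ and near every $Q_ix$. For $h_i>0$, it follows that

$$g_i^q(x)=\frac{x_i^0\ln(1/q)}{tx_i}\,(\Gamma\Phi)_i(Y(x)),$$

and the factor is at least $1/2$. For $h_i=0$, the two components coincide. □

**Theorem 3.6.** *Let $r$ be an integer with $2\le r<n\rho^2$. There are $A_0,t_1,c>0$, depending only on $n$ and $\rho$, such that for $A\ge A_0$, $t\le t_1$ and $0<\epsilon\le ct$,*

$$T(\mathcal F_A^\circ,q,\epsilon)\ge c\,(t/\epsilon)^{(r-1)/2}.$$

*Proof.* Apply Lemma 3.5 to $\Phi=\tau^2F_Z(\cdot/\tau)$. The resulting $f$ lies in $\mathcal F_A^\circ$ when $A\ge\|x^0\|_\infty+1$. Since $\Gamma\Phi=\tau(\Delta_hF_Z)(\cdot/\tau)$, there is $c_1>0$ such that $Y(x)/\tau$ locates a zero of $Z$ whenever $\|g^q(x)\|\le c_1tN^{-2}$.

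Take $N=\lfloor(c_1t/\epsilon)^{1/2}\rfloor$, and consider a method with budget $T$ and success probability at least $1/2$. One run on $f$ can be simulated, and its output checked for a zero of $Z$, with at most $2^r(T+1)$ queries. Independent repetitions find a zero after at most $2^{r+1}(T+1)$ queries in expectation. Lemma 3.3 gives the bound. □

If $n\rho^2>2$ is not an integer, we may take $r=m$, and Theorems 2.4 and 3.6 match. The next theorem uses coordinates in which the increments vanish.

**Theorem 3.7.** *Let $r$ be an integer with $2\le r<\gamma$. There are $A_0,t_1,c>0$, depending only on $n$ and $\rho$, such that for $A\ge A_0$, $t\le t_1$ and $0<\epsilon\le ct$,*

$$T(\mathcal F_A,q,\epsilon)\ge c\,(t/\epsilon)^{r-1}.$$

*Proof.* The hypothesis is equivalent to $r<(n-r)\rho^2$. Take the objects in the proof of Lemma 3.4 for dimension $n-r$. For $(y,z)\in\mathbb R^{n-r}\times\mathbb R^r$, define

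$$\hat F_Z(y,z)=F(y)+\frac a2\|z\|^2+\mathcal S\big[\chi_b(y)\big(b^2\chi_b(z)Ez-\|y\|^2y\big)\big]-\frac{b^3}N\chi_b(y)\chi_b(Nz)\,z^TV(w(y)),$$

where $\mathcal S$ acts in $y$. The last two terms have $C^2$ norm $O(b)$, uniformly in $Z$ and $N$. For small $b$, the Hessian of $\hat F_Z$ is therefore within some fixed $\rho_1<\rho$ of the identity. The last term has size $O(N^{-2})$ and gradient $O(b^3/N)$.

Let $\Gamma_1$ be the field $\Delta_h\hat F_Z$ in the variables $y$, and let $\Gamma_2$ be the $q$-gradient of $\hat F_Z$ in the variables $z$. Suppose that both have norm at most $c_2/N$ at $(y,z)$, where $c_2$ is small in terms of $b$. We show that $y$ locates a zero when $N$ is large.

As in Lemma 3.4, the bound on $\Gamma_1$ forces $y\in B$. The term $\mathcal S[\cdots]$ then vanishes for all $z$. With $\bar a=a(1+q)/2$, formula (1) gives $\Gamma_2=\bar az+O(b^3/N)$. Hence $\|z\|<b/N$, provided that $b$ and $c_2$ are small. The cutoffs in $z$ thus equal $1$ near $z$ and near each $Q_iz$, and

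$$\Gamma_2=\bar az-\frac{b^3}N\chi_b(y)V(w(y)),\qquad\Gamma_1=G(y)+b^2\chi_b(y)Ez+O(N^{-2}).$$

Eliminating $z$, we find

$$\Big\|G(y)+\frac{b^5\chi_b(y)^2}{\bar aN}EV(w(y))\Big\|\le C\Big(\frac{c_2}N+\frac1{N^2}\Big).$$

If $y$ did not locate a zero, (8) would bound the left side below by $c_3/N$, with $c_3>0$ independent of $c_2$, $q$ and $N$. This is impossible for small $c_2$ and large $N$.

Now extend $h$ by $r$ zeros and apply Lemma 3.5 to $\Phi=\tau^2\hat F_Z(\cdot/\tau)$. Since $q$-derivatives commute with this scaling, $\Gamma\Phi=\tau(\Gamma_1,\Gamma_2)(\cdot/\tau)$. We obtain $f\in\mathcal F_A$ for which any point with $\|g^q\|\le c_4t/N$ reveals a zero of $Z$. Each evaluation of $f$ costs at most $2^r$ queries. The simulation in Theorem 3.6, with $N=\lfloor c_4t/\epsilon\rfloor$, gives the result. □

## 4. Rates under the schedule and examples

For the schedule (2), we have $1-q_k=q_{k-1}/k^2$, and hence

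$$\frac3{4k^2}\le1-q_k\le\frac1{k^2}\qquad(k\ge3).\tag{9}$$

**Corollary 4.1.** *Suppose that $n\rho^2>2$ is not an integer. Let $A\ge A_0$ as in Theorem 3.6, let $M\ge1$, and put $\epsilon_k=\inf\{\epsilon:T(\mathcal F_A^\circ,q_k,\epsilon)\le Mk\}$. For all large $k$,*

$$c\,k^{-2m/(m-1)}\le\epsilon_k\le C\,k^{-2m/(m-1)},$$

*where the constants also depend on $M$.*

*Proof.* Take $\epsilon=\lambda(1-q_k)k^{-2/(m-1)}$. For a small constant $\lambda$, Theorem 3.6 gives $T>Mk$. For a large constant $\lambda$, Theorem 2.4 gives $T\le Mk$. Both statements hold for all large $k$, and (9) completes the proof. □

For comparison, strong convexity gives $\|g^{q_k}(x^*)\|\ge\nu(1-q_k)\|x^*\|/2$. The minimizer itself thus has a residual of order $k^{-2}$. In the worst case, $O(k)$ evaluations improve on it only by a factor of order $k^{-2/(m-1)}$.

The hard function in Corollary 4.1 is adapted to one value $q_k$, whereas a stopping test may succeed at any iteration. One extra variable makes a function hard for all $q$ near $1$ simultaneously. Call a method *scheduled* if it produces points $x_1,x_2,\dots$, makes at least one evaluation in each iteration, and stops at the first $k\ge k_0$ with $\|g^{q_k}(x_k)\|\le\epsilon$. This includes $q$-MCD with any line search that uses values and gradients, once its first $k_0-1$ stopping tests are disregarded.

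**Theorem 4.2.** *Let $r$ be an integer with $2\le r<(n-1)\rho^2$. Let $A$ and $k_0$ be large enough in terms of $n$ and $\rho$, and let $\epsilon$ be small. If a scheduled method stops within $T$ evaluations with probability at least $1/2$ for every $f\in\mathcal F_A^\circ$, then*

$$T\ge c\,\epsilon^{-(r-1)/(2r)}.$$

*Some scheduled method achieves $T\le C\epsilon^{-(m-1)/(2m)}$. The bounds match when $m<(n-1)\rho^2$.*

*Proof.* Apply Lemma 3.4 in dimension $n-1$. For a vector $y^0$ independent of $Z$, we have

$$F_Z(y+y^0)=\frac a2\|y\|^2+\phi(y)+\text{const},$$

where $\phi$ has uniformly bounded support and $C^2$ norm. For $z\in\mathbb R$ and a large constant $h_n$, define

$$\Phi(y,z)=\frac a2(\|y\|^2+z^2)+s^2\phi(y/s),\qquad s=\frac{2|z|}{h_n},$$

with the last term equal to $0$ at $z=0$. This function is positively homogeneous of degree two and smooth away from the origin, and $\nabla\Phi(0)=0$. For $z\ne0$, its Hessian differs by $O(1/h_n)$ from the block-diagonal matrix with blocks $\nabla^2F_Z(y/s+y^0)$ and $a$. So $\nabla\Phi-\mathrm{Id}$ is $\rho_2$-Lipschitz for some $\rho_2<\rho$ independent of $Z$.

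Use the increments $(h,h_n)$ in Lemma 3.5. The resulting $f\in\mathcal F_A^\circ$ does not depend on $q$. Since $\Phi$ is even in $z$, the last component of $\Gamma\Phi$ vanishes at $z=\tau h_n/2$. Its derivative in $z$ is at least $\nu$, so

$$|z-\tau h_n/2|\le\|\Gamma\Phi(y,z)\|/\nu.$$

The other components are $L$-Lipschitz, and at $z=\tau h_n/2$ they equal $\tau\Delta_hF_Z(y/\tau+y^0)$. Therefore

$$\tau\|\Delta_hF_Z(y/\tau+y^0)\|\le C\|\Gamma\Phi(y,z)\|.$$

It follows that, for every $t\le t_1$, a point with $\|g^q(x)\|\le c_1tN^{-2}$ reveals a zero of $Z$.

Take $k_0\ge3$ with $k_0^{-2}\le t_1$. A successful run stops at some $k\in[k_0,T]$, where $1-q_k\ge3/(4T^2)$ by (9). Put $N=\lfloor(3c_1/(4\epsilon T^2))^{1/2}\rfloor$. If $N$ is below a fixed large constant, then $T\ge c\epsilon^{-1/2}$, which suffices. Otherwise the simulation in Theorem 3.6 gives

$$T\ge cN^{r-1}\ge c\,(\epsilon T^2)^{-(r-1)/2},$$

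which is the lower bound.

For the upper bound, stay at one point until iteration $k=\lceil\epsilon^{-(m-1)/(2m)}\rceil$, and then apply Theorem 2.4 with $q=q_k$. Here $(1-q_k)/\epsilon$ is of order $\epsilon^{-1/m}$, so the total cost is $O(k)$. □

**Example 4.3.** Table 1 lists the exponents given by the theorems, for large $A$ and $q$ close to $1$. Logarithmic factors are omitted in the column for $\mathcal F_A$. For $n=2$, the cost is polylogarithmic for every $\kappa$. For $n=3$, the transition to polynomial cost occurs at $\kappa=5+2\sqrt6$.

Table 1: Optimal exponents of $1/\epsilon$, and the rate in Corollary 4.1

| $n$ | $\kappa$ | $m$ | On $\mathcal F_A^\circ$ | On $\mathcal F_A$ | Order of $\epsilon_k$ |
|---|---|---|---|---|---|
| 3 | 19 | 2 | $1/2$ | between $1/2$ and $1$ | $k^{-4}$ |
| 11 | 3 | 2 | $1/2$ | $1$ | $k^{-4}$ |
| 110 | 3/2 | 4 | $3/2$ | $3$ | $k^{-8/3}$ |
| 100 | 2 | 11 | $5$ | between $8$ and $10$ | $k^{-11/5}$ |

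## 5. Conclusions

We have bounded the rate that any method can attach to the conclusion $\liminf_k\|g_k^q\|=0$ of [7]. On $\mathcal F_A^\circ$, with $A$ large, $q$ near $1$ and $n\rho^2>2$ not an integer, the optimal cost of an $\epsilon$-approximate $q$-critical point has order $\epsilon^{-(m-1)/2}$. The corresponding rate under the schedule is $k^{-2m/(m-1)}$. On the same functions, the ordinary gradient can be made smaller than $\epsilon$ with $O(\log(1/\epsilon))$ evaluations, so the polynomial cost comes from the stopping criterion.

The results concern fixed dimension and count evaluations only. We have not estimated how the constants and $A_0$ grow with $n$, and we do not claim that $q$-MCD attains the upper bounds. The exact exponent remains open when $n\rho^2\ge2$ is an integer, and in the cases where our bounds for $\mathcal F_A$ or for the stopping test do not meet.
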